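# A short proof of the asymptotics of marginal effects in regression-spline random effects models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the four main theorems of Ma, Racine and Ullah (2020). They describe the variance, uniform bias and normal limit of the GLS B-spline estimators of a regression function and its gradient, in a panel of fixed length with exogenous regressors. We keep the original smoothness and density conditions and the entire range of knot numbers, and need only four error moments. We make explicit an upper bound on the joint distribution of the regressors in two periods, which the original proof uses without listing it. For unconditional moments we also fix a convention for nearly singular designs. We show that neither provision can be omitted. Asymptotic normality of the feasible estimator follows under the same assumptions.

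**KEYWORDS** B-spline; derivative estimation; GLS; uniform bias

**JEL CLASSIFICATION** C14; C23

## 1. Introduction

The subject of this article is the large-sample behavior of marginal effects estimated by regression splines in a random effects panel. Ma, Racine and Ullah (2020), henceforth MRU, fit a tensor-product spline by generalized least squares (GLS). Their four main theorems give the variance, the uniform order of the bias, and the normal limit, first for the fit and then for its gradient.

Their argument controls random quantities in the maximum norm. It uses entrywise Bernstein bounds, a three-part truncation of the errors, repeated Borel–Cantelli arguments, and a bound on the inverse of the random Gram matrix, for which Demko (1986) is cited. Bounds of that type rest on sparsity, whereas the GLS Gram matrix is in general full, so this step needs a further argument. The proofs for the gradient are omitted.

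Our objective is a complete proof without this machinery. With $K$ basis functions and $n$ individuals, the assumptions give $K/\sqrt n\to0$. If we center the estimator at the population GLS projection, the random part of the approximation error is then negligible even in the Euclidean norm, by a one-line variance calculation. The maximum norm is needed only for one deterministic linear system. Its matrix is a band matrix plus a matrix with entries $O(1/K)$. A geometric series handles the first part and the Cauchy–Schwarz inequality handles the second. The function and its gradient are treated together. We cite only basic properties of B-splines, Lyapunov's theorem and, for unconditional moments, the bounded differences inequality.

Related work supplies several of the ideas. The second-moment treatment of the Gram matrix is that of Newey (1997), and centering at the population projection is used by Belloni et al. (2015). Huang (2003) derived bias bounds from the maximum-norm stability of spline projections. Bounding the inverse of a band matrix through polynomials in the matrix is the method of Demko et al. (1984). Derivatives and other functionals are studied by Zhou and Wolfe (2000), Chen and Christensen (2015) and Cattaneo et al. (2020). Several of these papers allow larger $K$, but they do not treat the cross-period terms created by GLS. Closest to our setting are Zhu et al. (2008) and Ma (2012), who study splines in one variable with a working covariance matrix. Separating same-period from cross-period terms is a familiar step in that literature.

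Section 2 states the model and the results, and Section 3 concludes. Appendix A contains the proofs. Appendix B, on which those proofs do not depend, shows that a condition on the joint distribution of the regressors is needed.

## 2. Methodology

Theorems 2.1–2.4 below are numbered as in MRU. Throughout, $T$ is fixed, $n\to\infty$, and $c,C$ are positive constants that do not depend on $n$ or on the point $x$.

The model is

$$Y_{it}=m(X_{it})+\varepsilon_{it},\qquad X_{it}\in[0,1]^d,\quad 1\le i\le n,\quad 1\le t\le T.\tag{1}$$

Let $Y_i,X_i,\varepsilon_i$ collect the $T$ periods, and write $g(X_i)=(g(X_{i1}),\dots,g(X_{iT}))^\top$ for any function $g$. The pairs $(X_i,\varepsilon_i)$ are independent and the $X_i$ are identically distributed. As in MRU's variance calculations, exogeneity means that $E(\varepsilon_i\mid X_i)=0$ and $E(\varepsilon_i\varepsilon_i^\top\mid X_i)=V$. For random effects $\varepsilon_{it}=u_i+v_{it}$,

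$$V=\sigma_v^2I_T+\sigma_u^2\mathbf 1_T\mathbf 1_T^\top,\qquad \sigma_v^2>0.\tag{2}$$

Theorems 2.1–2.4 hold for any fixed positive definite $V$. Put $W=V^{-1}$.

Take $N=N_n$ equally spaced interior knots in each coordinate, with $q$-fold knots at $0$ and $1$. They divide the cube into cells of side $h=1/(N+1)$. Let $b(x)=(b_j(x))_j$ be the vector of the $K=(N+q)^d$ tensor-product B-splines of order $q$, indexed by a box in $\mathbb Z^d$. Let $\dot b(x)$ be its $K\times d$ Jacobian, and let $B_i$ be the $T\times K$ matrix with rows $b(X_{it})^\top$. The estimators are

$$\Sigma_n=\sum_iB_i^\top WB_i,\qquad \hat\beta=\Sigma_n^{-1}\sum_iB_i^\top WY_i,\qquad \hat m=b^\top\hat\beta,\qquad \widehat{\nabla m}=\dot b^\top\hat\beta.\tag{3}$$

Since $\Sigma_n$ can be singular, a convention is required. We set $\hat\beta=0$ when $\lambda_{\min}(\Sigma_n)<1$.

Statements about gradients presuppose $q\ge2$ and refer to points where $\nabla m$ exists, which is every point if $p\ge2$ in (A1). On a cell boundary, splines are evaluated and differentiated within one adjacent cell. The assumptions are as follows.

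- **(A1)** For an integer $1\le p\le q$, the partial derivatives of $m$ of order $p-1$ are Lipschitz.
- **(A2)** The distribution of $X_{1t}$, averaged over $t$, has a density bounded away from zero and infinity on $[0,1]^d$.
- **(A3)** $\sup_{i,t}E\varepsilon_{it}^4<\infty$.
- **(A4)** $N^{-1}=o(n^{-1/(2p+d)})$ and $N^d=o(n^{1/2}/\log n)$.
- **(A5)** $E\{b_j(X_{1t})b_k(X_{1t'})\}\le Ch^{2d}$ for all $j,k$ and all $t\ne t'$.

Assumptions (A1)–(A4) are implied by those with the same labels in MRU. Assumption (A5) holds whenever each pair $(X_{1t},X_{1t'})$ has a bounded density. It is absent from MRU's list, but they use it, together with a matching lower bound, in the proofs of their Lemmas A.2 and A.3.

Define

$$\Sigma=E\Sigma_n,\qquad \sigma_n^2(x)=b(x)^\top\Sigma^{-1}b(x),\qquad \Phi_n(x)=\dot b(x)^\top\Sigma^{-1}\dot b(x).\tag{4}$$

**Theorem 2.1.** *Under (A1)–(A5), uniformly in $x$:*

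(i) $\operatorname{Var}\{\hat m(x)\}=\sigma_n^2(x)+o(n^{-1}N^d)$, *and* $cn^{-1}N^d\le\sigma_n^2(x)\le Cn^{-1}N^d$;

(ii) $E\hat m(x)-m(x)=O(N^{-p})$.

**Theorem 2.2.** *Under (A1)–(A5), for each $x$,*
$$\sigma_n^{-1}(x)\{\hat m(x)-m(x)\}\to_d\mathcal N(0,1).$$

**Theorem 2.3.** *Under (A1)–(A5) with $q\ge2$, uniformly in $x$:*

(i) $\operatorname{Var}\{\widehat{\nabla m}(x)\}=\Phi_n(x)+o(n^{-1}N^{d+2})$, *and* $cI_d\le nh^{d+2}\Phi_n(x)\le CI_d$;

(ii) $E\widehat{\nabla m}(x)-\nabla m(x)=O(N^{-(p-1)})$.

**Theorem 2.4.** *Under (A1)–(A5) with $q\ge2$, for each $x$,*
$$\Phi_n^{-1/2}(x)\{\widehat{\nabla m}(x)-\nabla m(x)\}\to_d\mathcal N(0,I_d).$$

### 2.1. The role of the convention and of (A5)

The proof shows that the convention takes effect with probability smaller than every power of $1/n$. It therefore has no bearing on Theorems 2.2 and 2.4. The proof also gives Theorems 2.1 and 2.3 for the unmodified estimator, if moments are conditional on the regressors and the orders are in probability.

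Unconditional moments of the unmodified estimator need not exist. Take $d=1$, $q=2$ and independent uniform regressors. Consider the nonsingular designs with exactly one observation in $[0,h)$, located at $h-\tau$. The conditional variance of $\hat m(0)$ is then $(\Sigma_n^{-1})_{11}\ge1/(\Sigma_n)_{11}\ge ch^2/\tau^2$, which is not integrable in $\tau$.

Nor can (A5) simply be dropped.

**Proposition 2.5.** *Each of Theorems 2.1(ii), 2.2, 2.3(ii) and 2.4 is false under (A1)–(A4) alone. This is so even for $T=d=p=q=2$, with each $X_{it}$ uniformly distributed and with Gaussian error components independent of the regressors.*

### 2.2. GLS estimator with unknown covariance

Suppose that (2) holds. Let $\tilde\beta$ be the OLS estimator and put $\tilde\varepsilon_i=Y_i-B_i\tilde\beta$. MRU's estimator $\hat V$ is obtained from $n^{-1}\sum_i\tilde\varepsilon_i\tilde\varepsilon_i^\top$ by averaging the diagonal entries and, separately, the off-diagonal entries. Define $\hat\Sigma_n$ and $\hat\beta^F$ by (3) with $\hat W=\hat V^{-1}$ in place of $W$. They may be defined arbitrarily when an inverse does not exist.

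**Theorem 2.6.** *Under (2) and (A1)–(A5), the Euclidean norm of $\hat\beta^F-\hat\beta$ is $o_P(\sqrt{K/n})$. Theorems 2.2 and 2.4 remain true with $\hat\beta^F$ in place of $\hat\beta$, whether (4) is computed from $\Sigma$ or from $\hat\Sigma_n$.*

This gives the limit distributions in MRU's supplementary Theorems 2.5 and 2.6. We do not address the moment bounds for the feasible estimator that their Theorem 2.5 also states.

## 3. Concluding remarks

The four theorems follow from a single expansion of the spline coefficients around the population projection. That expansion uses only Euclidean norms and allows arbitrary dependence among the regressors of an individual. Such dependence matters only through the deterministic error of the projection. This error has the usual uniform order under (A5), and can be larger without it.

## APPENDIX A

### A.1. Proofs of the main results

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of vectors, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of matrices. We take $n$ large throughout. Since $K$, $N^d$ and $h^{-d}$ have the same order, (A4) says that

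$$\delta:=K/\sqrt n=o(1/\log n),\qquad h^{2p}=o(K/n).\tag{A.1}$$

We use two standard facts about B-splines. Both follow from their univariate versions by taking products.

**(S1)** The $b_j$ are nonnegative and sum to one, and $|\nabla b_j|\le C/h$. Each is supported on a box $Q_j$ with sides at most $qh$. At most $q^d$ of them are *active* (not identically zero) on any cell, and $b_jb_k=0$ if $|j-k|_\infty\ge q$. Their span contains the polynomials of degree less than $q$ (de Boor, 2001, Chapters IX–X).

**(S2)** There are functions $\psi_j$ vanishing outside $Q_j$ such that $|\psi_j|\le CK$ and $\int\psi_jb_k=1\{j=k\}$ (de Boor, 1976; Schumaker, 2007, Theorem 4.41).

The first lemma derives the routine consequences that we need.

**Lemma A.1.** *Under (A1) and (A2), for all $a\in\mathbb R^K$ and all $x$:*

(i) $c|a|^2\le K\,E|B_1a|^2\le C|a|^2$.

(ii) *There is $\beta^\circ$, not depending on $x$, such that $r^\circ=m-b^\top\beta^\circ$ satisfies $|r^\circ(x)|+h|\nabla r^\circ(x)|\le Ch^p$.*

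(iii) *If $L=b(x)$, or if $q\ge2$ and $L=h\dot b(x)$, then $|L^\top a|\le C|a|_\infty$ and $cI\le L^\top L\le CI$.*

*Proof of Lemma A.1.* (i) Let $s=b^\top a$. By convexity, $s^2\le\sum_ja_j^2b_j$, so $K\int s^2\le C|a|^2$. By (S2), $a_j^2=(\int\psi_js)^2\le CK\int_{Q_j}s^2$, and summing gives $|a|^2\le CK\int s^2$. Now apply (A2).

(ii) Put $\beta_j^\circ=\int\psi_jm$. Let $P$ be the Taylor polynomial of $m$ at $x$ of degree $p-1$. Since $P$ is a spline,
$$r^\circ=(m-P)-\sum_jb_j\int\psi_j(m-P).$$
For each $j$ active at $x$, the integral is $O(h^p)$. At $x$, the function $m-P$ vanishes and has gradient $O(h^{p-1})$. The claim follows from (S1).

(iii) The matrix $L$ has bounded entries and at most $q^d$ nonzero rows, which gives both upper bounds. Also $1=\sum_jb_j(x)\le C|b(x)|$. For the gradient, fix a unit vector $u$ and write $u^\top(y-x)=\sum_j\gamma_jb_j(y)$. By (S2), $|\gamma_j|\le Ch$ for each $j$ active at $x$. Differentiating at $y=x$ in the direction $u$ gives $1=\gamma^\top\dot b(x)u\le Ch|\dot b(x)u|$. ∎

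Let $G=(K/n)\Sigma=K\,E(B_1^\top WB_1)$. By Lemma A.1(i),

$$cI\le G\le CI.\tag{A.2}$$

Let $\beta^*$ minimize $E|W^{1/2}\{m(X_1)-B_1\beta\}|^2$, and put $r=m-b^\top\beta^*$. The normal equations and comparison with $\beta^\circ$ give

$$E\{B_1^\top Wr(X_1)\}=0,\qquad E|r(X_1)|^2\le Ch^{2p}.\tag{A.3}$$

**Lemma A.2.** *Under (A1), (A2) and (A5), $|r(x)|+h|\nabla r(x)|\le Ch^p$ for all $x$.*

*Proof of Lemma A.2.* By Lemma A.1(ii) and (iii), it suffices to show that $a=\beta^*-\beta^\circ$ satisfies $|a|_\infty\le Ch^p$. By (A.3), $Ga=K\,E\{B_1^\top Wr^\circ(X_1)\}$. Since $Eb_j(X_{1t})\le C/K$, we have $|Ga|_\infty\le Ch^p$. Then (A.2) gives $|a|\le C\sqrt K\,h^p$.

Let $D$ be defined like $G$, with $W$ replaced by its diagonal part. By (A5), every entry of $G-D$ is $O(1/K)$, so every row has Euclidean norm $O(K^{-1/2})$. By the Cauchy–Schwarz inequality,

$$|Da|_\infty\le|Ga|_\infty+CK^{-1/2}|a|\le Ch^p.$$

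Lemma A.1(i) also gives $cI\le D\le CI$. Hence there are constants $\kappa>0$ and $\theta<1$ such that $H=I-\kappa D$ has $\|H\|\le\theta$. By (S1), $H_{jk}=0$ when $|j-k|_\infty\ge q$. Each row of $H^\ell$ therefore has at most $(2q\ell+1)^d$ nonzero entries, each of size at most $\theta^\ell$. Since $a=\kappa\sum_{\ell\ge0}H^\ell Da$,

$$|a|_\infty\le\kappa\sum_{\ell\ge0}(2q\ell+1)^d\theta^\ell\,|Da|_\infty\le Ch^p.\qquad∎$$

**Lemma A.3.** *Under (A1)–(A4), $\hat\beta=\beta^*+U+R$, where:*

(i) $E|R|^2=o(h^{2p})$;

(ii) $EU=0$ *and* $\|\operatorname{Var}(U)-\Sigma^{-1}\|=o(K/n)$;

(iii) $a_n^\top U\to_d\mathcal N(0,1)$ *for all nonrandom $a_n$ with* $a_n^\top\Sigma^{-1}a_n=1$.

*Proof of Lemma A.3.* Put

$$\hat G=\frac Kn\sum_iB_i^\top WB_i,\qquad \zeta=\frac Kn\sum_iB_i^\top Wr(X_i),\qquad \xi=\frac Kn\sum_iB_i^\top W\varepsilon_i.$$

The summands are independent, $\|B_i\|_F^2\le T$, and $E\zeta=0$ by (A.3). Adding variances gives

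$$E\|\hat G-G\|_F^2\le C\delta^2,\qquad E|\zeta|^2\le C\delta^2h^{2p}.\tag{A.4}$$

Let $\mathcal E=\{\|\hat G-G\|_F\le\delta^{1/2}\}$. This event depends only on the regressors, and $P(\mathcal E)\to1$ by Markov's inequality. On $\mathcal E$, (A.2) gives

$$\|\hat G^{-1}\|\le C,\qquad \|\hat G^{-1}-G^{-1}\|\le C\delta^{1/2},\qquad \lambda_{\min}(\Sigma_n)\ge cn/K>1.\tag{A.5}$$

Define $U=1_{\mathcal E}\hat G^{-1}\xi$ and $R=\hat\beta-\beta^*-U$.

(i) On $\mathcal E$ we have $R=\hat G^{-1}\zeta$, so $E(1_{\mathcal E}|R|^2)\le C\delta^2h^{2p}$. Off $\mathcal E$, the convention gives $|R|\le|\hat\beta|+|\beta^*|\le C\sum_i|Y_i|+CK$. Conditioning on the regressors, we get $E(1_{\mathcal E^c}|R|^2)\le Cn^2P(\mathcal E^c)$.

To bound this probability we use the bounded differences inequality (McDiarmid, 1989). If a function $Z$ of $n$ independent variables changes by at most $\eta$ when one variable is changed, then $P(Z>EZ+t)\le\exp\{-2t^2/(n\eta^2)\}$. Take $Z=\|\hat G-G\|_F$, $\eta=CK/n$ and $t=\delta^{1/2}/2$. Since $EZ\le C\delta$, we obtain $P(\mathcal E^c)\le e^{-c/\delta}$. By (A.1) this is smaller than every power of $1/n$. As $h\ge1/n$, part (i) follows.

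(ii) Given the regressors, $\xi$ has mean zero and variance $(K/n)\hat G$, because $WVW=W$. So $U$ has conditional mean zero and conditional variance $1_{\mathcal E}(K/n)\hat G^{-1}$. Since $\Sigma^{-1}=(K/n)G^{-1}$, the claim follows from (A.5) and $P(\mathcal E)\to1$.

(iii) Write $a_n^\top U=\sum_iw_i^\top\varepsilon_i$, where $w_i=1_{\mathcal E}(K/n)WB_i\hat G^{-1}a_n$. By (A.2), $|a_n|^2\le Cn/K$, so $|w_i|^2\le CK/n$. By (A3),
$$\sum_iE(w_i^\top\varepsilon_i)^4\le CK^2/n\to0.$$
Given the regressors, the summands are independent and centered. Their conditional variances sum to $1+o_P(1)$ by the calculation in (ii). Their conditional fourth moments sum to $o_P(1)$ by the last display. By Lyapunov's theorem, the conditional distribution function of $a_n^\top U$ converges in probability to the standard normal one. Taking expectations completes the proof. ∎

*Proof of Theorems 2.1–2.4.* For the regression function, set
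$$L=b(x),\qquad e=\hat m(x)-m(x),\qquad \rho=r(x).$$
For the gradient, set
$$L=h\dot b(x),\qquad e=h\{\widehat{\nabla m}(x)-\nabla m(x)\},\qquad \rho=h\nabla r(x).$$
In both cases,

$$e=L^\top U+L^\top R-\rho.\tag{A.6}$$

The matrix $\Gamma=L^\top\Sigma^{-1}L$ equals $\sigma_n^2(x)$ in the first case and $h^2\Phi_n(x)$ in the second. By (A.2) and Lemma A.1(iii), its eigenvalues lie between $cK/n$ and $CK/n$. These are the stated bounds on $\sigma_n^2$ and $\Phi_n$.

By Lemmas A.2 and A.3(i), $|\rho|\le Ch^p$ and $E|L^\top R|^2=o(h^{2p})$, uniformly in $x$. Recall that $h^{2p}=o(K/n)$. Lemma A.3(ii) and the Cauchy–Schwarz inequality now give $Ee=O(h^p)$ and $\operatorname{Var}(e)=\Gamma+o(K/n)$, uniformly in $x$. This proves Theorems 2.1 and 2.3.

The same bounds give $\Gamma^{-1/2}e=\Gamma^{-1/2}L^\top U+o_P(1)$. For any unit vector $u$, Lemma A.3(iii) applies to $a_n=L\Gamma^{-1/2}u$. The Cramér–Wold device proves Theorems 2.2 and 2.4. ∎

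### A.2. Proof for the feasible estimator

*Proof of Theorem 2.6.* For a $T\times T$ matrix $A$, put

$$\hat G(A)=\frac Kn\sum_iB_i^\top AB_i,\qquad S(A)=\frac Kn\sum_iB_i^\top A\{r(X_i)+\varepsilon_i\}.$$

For fixed $A$, both differ from their means by $O_P(\delta)$, as in (A.4). Lemma A.1(i) gives $\|E\hat G(A)\|\le C$ and $E\hat G(I)\ge cI$. By Lemma A.2, each coordinate of $ES(A)$ is $O(h^p)$, so $|ES(A)|\le C\sqrt Kh^p=o(\delta)$. Expanding $A$ in the $T^2$ matrix units, we obtain

$$\sup_{\|A\|\le1}\|\hat G(A)\|=O_P(1),\qquad \sup_{\|A\|\le1}|S(A)|=O_P(\delta).\tag{A.7}$$

With probability tending to one, $\tilde\beta-\beta^*=\hat G(I)^{-1}S(I)$ and $\hat\beta-\beta^*=\hat G(W)^{-1}S(W)$. Both are therefore $O_P(\delta)$. It follows that

$$\frac1n\sum_i|\tilde\varepsilon_i-\varepsilon_i|^2\le Ch^{2p}+\frac2K\|\hat G(I)\|\,|\tilde\beta-\beta^*|^2=O_P(K/n).$$

By (A3), $n^{-1}\sum_i\varepsilon_i\varepsilon_i^\top=V+O_P(n^{-1/2})$. The Cauchy–Schwarz inequality then gives $\hat V-V=O_P(\sqrt{K/n})$, and the same order holds for $\Delta=\hat W-W$. By (A.4) and (A.7), $\|\hat G(\hat W)-G\|=o_P(1)$. Subtracting the two sets of normal equations gives

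$$\hat\beta^F-\hat\beta=\hat G(\hat W)^{-1}\{S(\Delta)-\hat G(\Delta)(\hat\beta-\beta^*)\}=O_P(\delta\sqrt{K/n}).$$

This is the first claim. It shows that using $\hat\beta^F$ changes $\Gamma^{-1/2}e$ by $o_P(1)$. Finally, $\hat\Sigma_n=(n/K)\hat G(\hat W)$, so $\hat\Gamma=L^\top\hat\Sigma_n^{-1}L=\Gamma+o_P(K/n)$. The eigenvalue bounds on $\Gamma$ give $\hat\Gamma^{-1/2}\Gamma^{1/2}\to_PI$, and Slutsky's theorem applies. ∎

## APPENDIX B

### B.1. Proof of Proposition 2.5

Oswald (2008) showed that ordinary spline projections can be unbounded in the maximum norm on irregular triangulations. Here the mesh is uniform, and the instability comes from the dependence between periods.

Take $T=d=p=q=2$, $\sigma_v^2=1$ and $\sigma_u^2=16$. Call a measure $\nu$ on pairs $(x,x')$ of points of $[0,1]^2$ *admissible* if the sum of its two marginals is at most Lebesgue measure. Let the law of $(X_{11},X_{12})$ be $\nu$, plus its mirror image, plus the remaining Lebesgue mass placed on the diagonal. Both marginals are then uniform, and $E\{f(X_1)^\top Wg(X_1)\}$ is a constant multiple of

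$$\langle f,g\rangle_\nu=\frac1{16}\int fg+\int\{f(x)-f(x')\}\{g(x)-g(x')\}\,d\nu.$$

Let $\Pi_{\nu,h}$ be the corresponding orthogonal projection onto the bilinear splines of mesh $h$, so that $r=m-\Pi_{\nu,h}m$. Fix either one of the two functionals

$$\Lambda_{\nu,h}(m)=h^{-2}r(0)\qquad\text{or}\qquad\Lambda_{\nu,h}(m)=h^{-1}\partial_1r(0).$$

**Step 1: one mesh.** We claim that for every $k$ there are a mesh $h$, an admissible $\nu$ and a smooth $g$ with
$$\|g\|_{C^2}\le1,\qquad |\Lambda_{\nu,h}(g)|\ge2k.$$
Moreover, $g$, $\Pi_{\nu,h}g$ and the marginals of $\nu$ can be supported in an arbitrarily thin strip along the edge $x_2=0$, with $h$ at most the height of the strip.

Let $z(x_1)$ be the linear spline with knot values $1,-1,1,\dots$, and let $y(x_2)$ be the one with knot values $1,0,1,\dots$. On each cell, $(z,y)\in[-1,1]\times[0,1]$ are affine coordinates. Starting from the bottom, group the rows of cells into layers $\ell=0,\dots,M$, where layer $\ell$ has $32^\ell$ rows. For given $M$, the layers occupy an arbitrarily thin strip once $h$ is small.

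Put $s=A_\ell zy$ on layer $\ell$, and $s=0$ above the layers. Since $y=0$ on the upper edge of each layer, $s$ is a spline for any choice of the numbers $A_\ell$.

To define $\nu$, give Lebesgue weight to the points $x$ with $|z|\le1/2$ in the layers $\ell<M$. Pair each such $x$ with the point $x'$ in a uniformly chosen cell of layer $\ell+1$ that has
$$y'=y,\qquad z'=\operatorname{sign}(z)(1-|z|/32).$$
The second marginal is Lebesgue measure on the set $\{|z|\ge63/64\}$ in layers $1,\dots,M$. This set is disjoint from the support of the first marginal, so $\nu$ is admissible.

Now test $s$ against functions $v$ that are bilinear on one cell of layer $\ell$ and zero elsewhere. These are spanned by $\phi(y)$ and $z\phi(y)$ with $\phi$ affine. For $v=\phi(y)$, symmetry in $z$ gives $\langle s,v\rangle_\nu=0$. For $v=z\phi(y)$, direct integration gives

$$\langle s,v\rangle_\nu=h^2\int_0^1y\phi(y)\,dy\,\Big[\frac{A_\ell}{48}+1_{\{\ell<M\}}\Big(\frac{A_\ell}{24}-\alpha A_{\ell+1}\Big)+1_{\{\ell>0\}}\frac{\gamma A_\ell-\alpha A_{\ell-1}}{32}\Big],$$

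where
$$\alpha=\int_0^{1/2}w(1-w/32)\,dw>\tfrac19,\qquad \gamma=\int_0^{1/2}(1-w/32)^2\,dw\le\tfrac12.$$

Set $A_0=1$, and choose $A_1,A_2,\dots$ so that the bracket vanishes for $\ell<M$. For $\ell\ge1$ this gives
$$|A_{\ell+1}|\le\tfrac{45}{64}|A_\ell|+\tfrac1{32}|A_{\ell-1}|.$$
Hence $\eta_M=|A_M|+|A_{M-1}|\to0$ as $M\to\infty$.

Fix a smooth function $\omega(z,y)\ge0$, not identically zero, with compact support in $(-\frac12,\frac12)\times(0,1)$. On each cell of layer $M$ put $g=\omega P$, where the bilinear polynomial $P$ solves
$$\frac1{16}\int\omega Pv=h^2\langle s,v\rangle_\nu\qquad\text{for all bilinear }v\text{ on that cell}.$$
Put $g=0$ elsewhere. After division by $h^2$, this is a fixed positive definite $4\times4$ system with right-hand side $O(\eta_Mh^2)$. Thus $\|g\|_{C^2}\le C\eta_M$.

The function $g$ vanishes on the supports of both marginals of $\nu$. So $\langle g-h^2s,v\rangle_\nu=0$ for every spline $v$, that is, $\Pi_{\nu,h}g=h^2s$. Also $g=0$ near the origin, $s(0)=1$ and $\partial_1s(0)=-2/h$. Hence $|\Lambda_{\nu,h}(g)|\ge1$. Taking $M$ large and rescaling $g$ proves the claim.

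**Step 2: one design for infinitely many meshes.** Choose $(\nu_k,h_k,g_k)$ successively by Step 1, in strips $S_1\supset S_2\supset\cdots$ whose areas $|S_k|$ tend to zero. Restrict $\nu_k$ to the pairs with neither point in $S_{k+1}$, and let $\nu$ be the sum of these restrictions. It is admissible, because the sets $S_k\setminus S_{k+1}$ are disjoint.

The function $e_k=g_k-\Pi_{\nu_k,h_k}g_k$ vanishes outside $S_k$. The terms of $\nu$ with index below $k$ therefore contribute nothing to $\langle e_k,\cdot\rangle_\nu$. The sum of the other terms differs from $\nu_k$ by at most $2|S_{k+1}|$ in total variation. Put
$$v=\Pi_{\nu,h_k}e_k=\Pi_{\nu,h_k}g_k-\Pi_{\nu_k,h_k}g_k.$$
Since $\langle e_k,v\rangle_{\nu_k}=0$,

$$\frac1{16}\int v^2\le\langle v,v\rangle_\nu=\langle e_k,v\rangle_\nu\le8\,|S_{k+1}|\,\sup|e_k|\,\sup|v|.$$

All norms on the splines of mesh $h_k$ are equivalent. We can therefore choose $S_{k+1}$ so thin that $|\Lambda_{\nu,h_k}(g_k)|\ge k$, whatever the later choices are. By the uniform boundedness principle, there is $m\in C^2([0,1]^2)$ such that $\lambda_k=|\Lambda_{\nu,h_k}(m)|\to\infty$ along a subsequence.

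**Step 3: the sample sizes.** Along that subsequence, put $\tau_k=\min(\lambda_k,1/h_k)$ and $n_k=\lfloor h_k^{-6}/\tau_k\rfloor$. Thin the subsequence so that $n_k$ is strictly increasing. Use mesh $h_k$ when $n=n_k$, and $N=\lfloor n^{1/5}\rfloor$ for all other $n$. Since $n_kh_k^6\to0$ and $n_k\ge h_k^{-5}$, Assumption (A4) holds.

Lemma A.3 and (A.6) do not use (A5). At $x=0$ they show that $Ee=-\rho+o(h^2)$ and that $\Gamma^{-1/2}(e+\rho)$ is asymptotically standard normal. Along $n_k$, however,

$$h^{-2}|\rho|\ge\lambda_k\to\infty,\qquad |\Gamma^{-1/2}\rho|\ge c\lambda_k(n_kh_k^6)^{1/2}\ge c\lambda_k^{1/2}\to\infty.$$

The first choice of $\Lambda$ therefore contradicts the conclusions of Theorems 2.1(ii) and 2.2. The second contradicts those of Theorems 2.3(ii) and 2.4. ∎
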